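# Generating Sparse Vectors without a Spare Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network whose range contains all $k$-sparse vectors in $\mathbb R^n$ needs at least $k$ inputs. Kamath, Price and Karmalkar built one with $k+1$ inputs, two hidden layers and width $O(n)$. We study the cost of removing the extra input, for $2\le k\le n$.

With $k$ inputs and one hidden layer, we show that the width must be $\Omega(n^{k/(k-1)})$. We match this bound up to a constant when $k=O(1)$ or $k\ge\log\log n$, and up to a factor $o(\log\log n)$ in between. In particular, linear width is possible if and only if $k=\Omega(\log n)$. With $k$ inputs and two hidden layers, we show that width $O(n)$ always suffices, even with polynomially bounded weights and preimages. In both constructions the range is exactly the set of $k$-sparse vectors.

## 1 Introduction

Compressed sensing recovers a signal $x\in\mathbb R^n$ from few linear measurements by assuming that it lies near a structured set. The traditional choice is $\Sigma_k=\{y\in\mathbb R^n:\|y\|_0\le k\}$. Bora et al. [BJPD17] proposed using the range of a generative model $G:\mathbb R^k\to\mathbb R^n$ instead. If $G$ is a ReLU network with $\ell$ layers of width at most $w$, then $O(k\ell\log w)$ Gaussian measurements give, with high probability, an estimate $\hat x$ with

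$$\|x-\hat x\|_2\le C\min_z\|x-G(z)\|_2 .$$

The latent dimension here plays the role of the sparsity. Kamath, Karmalkar and Price made the comparison formal by generating $\Sigma_k$ with two hidden layers. Their first network has $2k$ inputs and width $O(nk)$ [KKP19]. Their second has width $O(n)$ [KPK20, Theorem 2.2]. It intersects $k$ thin regions of the sphere $\mathbb S^k\subset\mathbb R^{k+1}$, so it has $k+1$ inputs, and its analysis takes the regions to have angular width below $n^{-8k}$.

Fewer than $k$ inputs cannot work, because the range would be a finite union of polyhedra of dimension less than $k$. We ask what happens at exactly $k$ inputs, where the two notions of dimension coincide. The answer depends on the depth.

| Inputs | Hidden layers | Width | Reference |
|---|---|---|---|
| $2k$ | 2 | $O(nk)$ | [KKP19] |
| $k+1$ | 2 | $O(n)$ | [KPK20] |
| $k$ | 1 | $\Omega(n^{k/(k-1)})$ | Theorem 2.1 |
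| $k$ | 1 | $O\big(\min\{k,(\log n)^{1/(k-1)}\}\cdot n^{k/(k-1)}\big)$ | Theorem 2.2 |
| $k$ | 2 | $O(n)$, with weights $n^{O(1)}$ | Theorem 2.3 |

For one hidden layer, the optimal width is thus $\Theta(n^2)$ at $k=2$ and $\Theta(n^{3/2})$ at $k=3$, and it becomes linear when $k$ reaches order $\log n$. For two hidden layers, we improve [KPK20] in two ways at once: the number of inputs is optimal, and the scale $n^{-8k}$ is replaced by $n^{-O(1)}$.

**Related work.** Liu and Scarlett [LS19] generate *bounded, group-sparse* vectors from $k$ inputs, and we use their double-triangle function. Boundedness matters, since our lower bound comes from the behavior of the network at infinity. That bound counts linear regions, as in [BJPD17]. Most of our work goes into showing that the count can be attained.

Several tools in the constructions are known. We use the connection between Monge matrices and total positivity (see [GN18]), the expansion of random Cayley graphs [AR94], sawtooth folding [Tel16], and selection by maximal volume [GTZ97].

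## 2 Proof overview

**Notation.** A network alternates affine maps with the coordinatewise map $[u]_+=\max(u,0)$ and ends with an affine map. Its width is the size of its largest hidden layer. It is *unbiased* if all its affine maps are linear. Throughout, $2\le k\le n$, logarithms are base 2, implied constants are absolute, and

$$d=k-1,\qquad N=2n,\qquad L=\log N .$$

We list the signed basis vectors $\pm e_j$ of $\mathbb R^n$ as $\xi_0,\dots,\xi_{N-1}$.

### 2.1 One hidden layer

With $k$ inputs, each of the $\binom nk$ coordinate subspaces needs its own linear region at infinity. One hidden layer of width $w$ has at most $2(ew/d)^d$ such regions. This gives the following bound.

**Theorem 2.1.** *Let $G:\mathbb R^k\to\mathbb R^n$ be a ReLU network with one hidden layer and arbitrary weights and biases. If $\Sigma_k\subseteq \mathrm{Im}(G)$, then $G$ has width at least $n^{k/(k-1)}/22$.*

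For the construction, we use one input as an overall scale. It remains to produce each $y\in\Sigma_k$ with $\|y\|_\infty=1$ from $d$ inputs. Such a vector can be written as

$$y=\xi_v+y',\qquad \mathrm{supp}(y')\subseteq T,\quad |T|=d,\quad \|y'\|_\infty\le1. \tag{1}$$

We give each coordinate $j\in[n]$, which we call a *color*, a set of $D$ hyperplanes in $\mathbb R^d$. Near a vertex formed by one hyperplane of each color in $T$, the network can produce any $y'$. This uses all $d$ degrees of freedom, so the index $v$ must be encoded by the choice among the $D^d$ vertices. We arrange for $v$ to be readable from the first coordinate of the vertex.

The difficulty is to achieve $D$ close to $N^{1/d}$ for all $T$ simultaneously. When $d\ge\log n$, each color has only $O(1)$ hyperplanes. We would like each color in $T$ to write a different digit of $v$, but a color must be given its hyperplanes before $T$ is known. Our main idea is an arrangement in which the contribution of a hyperplane depends on its *rank* among the chosen hyperplanes. One hyperplane can then write different digits for different sets $T$.

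**Theorem 2.2.** *There is an unbiased ReLU network $G:\mathbb R^k\to\mathbb R^n$ with one hidden layer, $\mathrm{Im}(G)=\Sigma_k$, and width*

$$O\Big(\min\big\{k,(\log n)^{1/(k-1)}\big\}\cdot n^{k/(k-1)}\Big).$$

The first factor is at most 4 when $k\ge\log\log n$. It is always $O(\log\log n/\log\log\log n)$ as $n\to\infty$. We do not know whether it can be removed when $k\to\infty$ with $k=o(\log\log n)$. We make no claim about the size of the weights in this theorem.

### 2.2 Two hidden layers

A second layer makes $v$ easy to encode, and the issue becomes conditioning. A tall Gaussian matrix typically has square submatrices with exponentially small least singular value [RS20]. We show that, for $d>n^{1/4}$, giving each color *two* Gaussian directions avoids this: every $T$ admits a polynomially conditioned choice. The second layer also suppresses the outputs at points where too many colors are active. For smaller $d$ we use hashing.

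**Theorem 2.3.** *There is an unbiased ReLU network $G:\mathbb R^k\to\mathbb R^n$ with two hidden layers, width $O(n)$ and $\mathrm{Im}(G)=\Sigma_k$. Its weights have magnitude at most $n^{O(1)}$, and every $y\in\Sigma_k$ has a preimage of norm at most $n^{O(1)}\|y\|_2$.*

In particular, this network is $n^{O(1)}$-Lipschitz.

## 3 Lower bound proof

*Proof of Theorem 2.1.* Write $G(z)=B[Az+b]_++c$, with width $w$. The image affinely spans $\mathbb R^n$, so $w\ge n>d$.

Let $G_0(z)=B[Az]_+$. The difference $G-G_0$ is bounded. The set $\mathrm{Im}(G_0)$ is a finite union of polyhedral cones, so it is closed and invariant under positive scaling. For $y\in\Sigma_k$, the point $ty$ stays within bounded distance of $\mathrm{Im}(G_0)$ as $t\to\infty$. Dividing by $t$ shows that $y\in\mathrm{Im}(G_0)$.

By Schläfli's bound (see [Cov65]), $w$ hyperplanes through the origin cut $\mathbb R^{d+1}$ into at most $2\sum_{i\le d}\binom{w-1}{i}\le2(ew/d)^d$ chambers. The map $G_0$ is linear on each closed chamber. Hence $\Sigma_k$ is covered by that many subspaces of dimension at most $k$.

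A real vector space is not a finite union of proper subspaces, so every $k$-dimensional coordinate subspace is one of the covering subspaces. Thus $(n/k)^k\le\binom nk\le2(ew/d)^d$, and

$$w\ge\frac{d}{ek}\,(2k)^{-1/d}\,n^{k/d}\ge\frac{n^{k/d}}{8e}\ge\frac{n^{k/d}}{22}.\qquad∎$$

## 4 Construction with one hidden layer

**Gadgets.** A *gadget of size $p$* is a continuous, compactly supported, piecewise linear function of one variable with at most $p$ breakpoints. It may be vector-valued. We use two gadgets repeatedly.

- The function $\psi$ interpolates $(-2,0),(-1,-1),(1,1),(2,0)$ and vanishes outside $(-2,2)$. It has size 4.
- Given bounded intervals $I_0,\dots,I_{N-1}$ with disjoint closures, their *selector* $f$ equals $\xi_v$ on $I_v$. It is a sum of $N$ trapezoids that are nonzero on disjoint sets. It has size $4N$ and takes values in $\Sigma_1$.

**Slices.** Call $g:\mathbb R^d\to\Sigma_k$ a *slice* if its image contains every vector of the form (1). Define

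$$G(x,t)=|t|\,g(x/t)\quad(t\ne0),\qquad G(x,0)=0. \tag{2}$$

If $g$ is a slice, then $\mathrm{Im}(G)=\Sigma_k$. Suppose also that $g$ is a sum of gadgets applied to affine functions of $x$. Then, by Fact A.1, $G$ is an unbiased network with one hidden layer, whose width is the total size of the gadgets.

### 4.1 From menus to networks

**Lemma 4.1.** *Let $u_1,\dots,u_m$ be affine functions on $\mathbb R^d$ with colors $c(h)\in[n]$. Let $I_0,\dots,I_{N-1}$ be bounded open intervals with disjoint closures. Suppose that for every $d$-set $T\subseteq[n]$ and every $v$, some $d$ of the functions, one of each color in $T$, have a unique common zero $x^*$, and $x^*_1\in I_v$. Then an unbiased network with $k$ inputs and one hidden layer of width $4m+4N$ has image $\Sigma_k$.*

*Proof.* The hypothesis survives small changes to the coefficients. We may therefore assume that no $d+1$ of the functions have a common zero. For any $d+1$ of them, the image of $x\mapsto(u_h(x))_h$ is then a closed affine subspace that misses the origin. So for small $\alpha>0$, every $x$ satisfies $|u_h(x)|\le2\alpha$ for at most $d$ indices $h$. With $f$ the selector of the intervals, it follows that

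$$g(x)=f(x_1)+\sum_{h=1}^m\psi\big(u_h(x)/\alpha\big)\,e_{c(h)}$$

takes values in $\Sigma_k$.

Given $y$ as in (1), take the $d$ functions and the point $x^*$ supplied for $(T,v)$. Solve $u_h(x)=\alpha y'_{c(h)}$ for these $d$ functions. As $\alpha\to0$, the solution tends to $x^*$, uniformly in $y'$. All other functions are nonzero at $x^*$. Hence for small $\alpha$ their terms vanish at $x$, and $x_1\in I_v$, so $g(x)=y$. There are finitely many pairs $(T,v)$, so one value of $\alpha$ works for all of them, and $g$ is a slice. ∎

We now reduce the geometry to a problem about integer vectors. Give each color $j$ a finite *menu* $\mathcal M_j\subset\mathbb Z^d$. A *chain for $T$* consists of one vector from the menu of each color in $T$, listed so that $\phi^1\le\dots\le\phi^d$ coordinatewise. Its *value* is

$$\sum_{r=1}^d\phi^r(r).$$

That is, the vector of rank $r$ contributes its $r$-th coordinate. The menus are *complete* if every $d$-set $T$ has chains of all values $0,\dots,N-1$.

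**Lemma 4.2.** *If there are complete menus of size at most $D$ each, then an unbiased network with $k$ inputs and one hidden layer of width at most $4nD+8n$ has image $\Sigma_k$.*

*Proof.* List all menu entries as $\phi_1,\dots,\phi_m$ in nondecreasing order of coordinate sum, keeping separate copies for different colors. Then $m\le nD$. Set

$$\tilde\phi_h=\phi_h+\frac{h}{4md}\mathbf 1,\qquad \Phi_h(r)=\sum_{l<r}\tilde\phi_h(l)\quad(1\le r\le d+1).$$

For a large number $M$, and with the convention $x_{d+1}=1$, define

$$u_h(x)=\sum_{r=1}^{d+1}(-1)^rM^{\Phi_h(r)}x_r,\qquad I_v=\big(M^{v-1/3},M^{v+1/3}\big).$$

Consider a chain of value $v$, with indices $h_1,\dots,h_d$. Permuting equal vectors does not change the value, so we may assume $h_1<\dots<h_d$. Then $\tilde\phi_{h_1}<\dots<\tilde\phi_{h_d}$ strictly in every coordinate. For $i<i'$ and $r<r'$, this gives

$$\Phi_{h_i}(r)+\Phi_{h_{i'}}(r')>\Phi_{h_i}(r')+\Phi_{h_{i'}}(r). \tag{3}$$

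Let $\Delta_r$ be the minor obtained by deleting column $r$ from the $d\times(d+1)$ matrix $(M^{\Phi_{h_i}(l)})_{i,l}$. By (3), swapping an inverted pair in a permutation strictly increases the exponent of its term in the determinant. So as $M\to\infty$, each $\Delta_r$ is $1+o(1)$ times its diagonal term.

In particular $\Delta_{d+1}\ne0$, so the $d$ functions have a unique common zero $x^*$. By Cramer's rule,

$$x_1^*=\frac{\Delta_1}{\Delta_{d+1}}=(1+o(1))\,M^{\sum_i(\Phi_{h_i}(i+1)-\Phi_{h_i}(i))}=(1+o(1))\,M^{\sum_i\tilde\phi_{h_i}(i)}.$$

The last exponent lies in $(v,v+1/4]$, so $x_1^*\in I_v$ for large $M$. One value of $M$ works for all of the finitely many chains, and Lemma 4.1 applies. ∎

### 4.2 Menus for small $k$

We refer to the vector $a\mathbf 1$ as the *constant* $a$. Any $d$ constants form a chain, whose value is their sum.

**Lemma 4.3.** *There are complete menus of size at most $d\lceil N^{1/d}\rceil$.*

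*Proof.* Let $p=\lceil N^{1/d}\rceil$. Give every color the constants $bp^i$ for $0\le b<p$ and $0\le i<d$, and write $v$ in base $p$. ∎

To save the factor $d$ we use random sumsets. Write $\mu(B)=|B|/N$ for $B\subseteq\mathbb Z_N$. A *random $D$-set* consists of $D$ independent uniform elements of $\mathbb Z_N$, with repetitions allowed. We identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$ when forming menus.

**Lemma 4.4.** *If $B\subseteq\mathbb Z_N$ is nonempty and $A$ is a random $D$-set, then*

$$\Pr\big[\,|B+A|<D|B|/4\,\big]\le(8D\mu(B))^{D/2}.$$

*Proof.* Assume $8D\mu(B)<1$, since otherwise there is nothing to prove. Reveal the translates $B+a$ one at a time. The expected overlap of a translate with the earlier ones is at most $D\mu(B)|B|$. So the overlap exceeds $|B|/2$ with conditional probability at most $2D\mu(B)$. The probability that this happens at least $D/2$ times is at most $2^D(2D\mu(B))^{D/2}$. Otherwise, at least $D/2$ translates each add at least $|B|/2$ new elements. ∎

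**Lemma 4.5.** *If $n$ is sufficiently large and $2\le d\le L^{3/4}$, there are complete menus of size $O((NL)^{1/d})$.*

*Proof.* Let $D=\lceil16(NL)^{1/d}\rceil$. Since $D\ge2^{L^{1/4}}$ and $d\ge2$, for large $n$ we have

$$256(d+2)L\le D\le N/32.$$

Let $A_1,\dots,A_n$ be independent random $D$-sets. Fix $T$, start from $B=\{0\}$, and add the sets $A_j$, $j\in T$, one at a time.

In each of the first $d-1$ steps, apply Lemma 4.4 to a subset of $B$ of size $\min\{|B|,\lfloor N/(32D)\rfloor\}$. Except with probability $2^{-D}$, the new set has size at least $\min\{D|B|/4,\,N/256\}$. If all these steps succeed, then $|B|\ge\min\{(D/4)^{d-1},N/256\}$, and so

$$D\mu(B)\ge\min\{4^{d+1}L,\ D/256\}\ge(d+2)L.$$

The last step then misses any given element with probability $(1-\mu(B))^D\le N^{-d-2}$. In total, $\sum_{j\in T}A_j\ne\mathbb Z_N$ with probability at most $(d+N)N^{-d-2}<N^{-d}$. By a union bound, we can fix sets for which $\sum_{j\in T}A_j=\mathbb Z_N$ for every $T$.

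Give color $j$ the constants $a$ and $a-N$ for each $a\in A_j$. Given $T$ and $v$, choose $a_j\in A_j$ with integer sum $v+cN$. Here $0\le c<d$. Lowering $c$ of the summands by $N$ gives a chain of value $v$. ∎

### 4.3 Menus for large $k$

The preceding proof needs $D\ge dL$, whereas we are aiming for menus of constant size when $d\ge L$. We therefore reserve a small fraction of the colors in $T$. Using ranks, these colors will produce any element of one fixed expanding set $E\subseteq\mathbb Z_N$, whichever colors they happen to be. The other colors then only have to enlarge very sparse or very dense sets. Such steps fail rarely enough for a union bound over $T$.

**Lemma 4.6.** *If $n$ is sufficiently large and $d>L^{3/4}$, there are complete menus of size $O(N^{1/d})$.*

*Proof.* Set

$$\tau=\frac Ld,\qquad s=\Big\lfloor\frac d{22(1+\tau)}\Big\rfloor,\qquad D=\Big\lceil8\max\Big\{2^\tau,\,1+\frac{dL}{s^2}\Big\}\Big\rceil .$$

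We have $d/(1+\tau)=d^2/(d+L)\ge\sqrt L/2$ and $\tau<L^{1/4}$. So for large $n$ we have $s=\Omega(\sqrt L)$, $\tau=O(\sqrt s)$ and $d\le44(1+\tau)s$. It follows that $L/s=O((1+\tau)^2)$ and $dL/s^2=O((1+\tau)^3)$. In particular $D=O(2^\tau)=O(N^{1/d})$. For large $n$ we also have

$$8D\le2^{s/4},\qquad d\le2^s,\qquad L<2^s,\qquad 32s\le2^{s/2}. \tag{4}$$

Put $\eta=2^{-s/2}$.

**Step 1: an expanding sumset.** Let $q=32\lceil L/s\rceil+64$. Choose $\gamma_b(r)\in\mathbb Z_N$ independently and uniformly for $b\in[q]$ and $r\in[s]$, and let

$$E=\Big\{\sum_{r=1}^s\gamma_{b_r}(r):\ b_1,\dots,b_s\in[q]\Big\}\subseteq\mathbb Z_N.$$

Fix a nontrivial character $\chi$. By Hoeffding's inequality for the real and imaginary parts, $|\frac1q\sum_b\chi(\gamma_b(r))|>\frac12$ with probability at most $4e^{-q/16}$. The probability that this holds for at least $s/2$ values of $r$ is at most $4^se^{-qs/32}<1/N$.

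We can therefore fix $\gamma$ so that the sum $X=\sum_r\gamma_{b_r}(r)$, with independent uniform $b_r$, satisfies $|\mathbb E\chi(X)|\le\eta$ for all nontrivial $\chi$.

Let $B\subseteq\mathbb Z_N$, let $Z$ be the complement of $B+E$, and let $x$ be uniform in $\mathbb Z_N$. Fourier expansion, Cauchy–Schwarz and Parseval give

$$0=\Pr[x\in B,\ x+X\in Z]\ge\mu(B)\mu(Z)-\eta\sqrt{\mu(B)\mu(Z)}.$$

Hence $\mu(B)\mu(Z)\le\eta^2$, and

$$\mu(B)\ge\eta\quad\Longrightarrow\quad\mu(B+E)\ge1-\eta. \tag{5}$$

**Step 2: covering $\mathbb Z_N$.** We claim that there are sets $A_1,\dots,A_n$ of size at most $D$ such that

$$E+\sum_{j\in U}A_j=\mathbb Z_N\qquad\text{for every }U\subseteq[n]\text{ with }|U|=d-8s. \tag{6}$$

Take independent random $D$-sets and fix $U$. Starting from $B=\{0\}$, add $d-10s$ of its sets, then add $E$, and then add the remaining $2s$ sets.

A step in the first phase is *bad* if $\mu(B)<\eta$ and $|B|$ grows by a factor less than $D/4$. By Lemma 4.4 and (4), this has conditional probability at most $(8D\eta)^{D/2}\le2^{-sD/8}$.

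In the last phase, write $\zeta=1-\mu(B)$. A step is *bad* if $0<\zeta\le\eta$ and the new value of $\zeta$ exceeds $\zeta^2$. The new value has expectation $\zeta^D$. So this has conditional probability at most $\zeta^{D-2}\le2^{-sD/8}$.

The probability of at least $s$ bad steps is therefore at most

$$d^s\,2^{-s^2D/8}\le2^{-s^2(D/8-1)}\le N^{-d}.$$

There are fewer than $N^d$ choices of $U$. Fix the sets so that every $U$ has fewer than $s$ bad steps.

The first phase must reach density $\eta$. Otherwise it would end with

$$|B|\ge(D/4)^{d-11s}\ge2^{(1+\tau)d-d/2}\ge N,$$

a contradiction. By (5), the last phase starts with $\zeta\le\eta\le1/2$. At least $s$ of its steps are not bad, so it ends with $\zeta\le2^{-2^s}<1/N$. This proves (6).

**Step 3: distinct levels.** Let $R=\lceil4L/s\rceil$. We claim that there are maps $\lambda_1,\dots,\lambda_R:[n]\to[2^s]$ such that, on every set of $8s$ colors, one of them takes at least $4s$ values.

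If a uniformly random map takes fewer than $4s$ values on a given set, then at least $4s$ colors repeat an earlier value. By (4), this has probability at most $2^{8s}(8s/2^s)^{4s}\le2^{-2s^2}$. So $R$ independent maps all fail on the set with probability at most $N^{-8s}$. A union bound over at most $n^{8s}$ sets proves the claim.

**Step 4: the menus.** Regard $\gamma_b$ as a vector in $\{0,\dots,N-1\}^d$ by setting $\gamma_b(r)=0$ for $r>s$. The menu of color $j$ contains:

- the constant $0$, and the constants $a$, $a-N$, $a-2N$ for $a\in A_j$;
- the constants $3N\lambda_i(j)$ for $i\in[R]$;
- the vectors $\gamma_b-3N\lambda_i(j)\mathbf 1$ for $i\in[R]$ and $b\in[q]$.

Its size is at most $1+3D+R(q+1)=O(2^\tau+(1+\tau)^4)=O(N^{1/d})$.

**Step 5: completeness.** Fix $T$ and $v$. Split $T$ into $U$ and $V$ with $|V|=8s$. By Step 3, some $\lambda=\lambda_i$ is injective on a set $V'\subseteq V$ of size $4s$. Choose disjoint sets $P,Q\subseteq V'$ with

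$$\sum_{j\in P}\lambda(j)=\sum_{j\in Q}\lambda(j) \tag{7}$$

and with $|P|+|Q|$ as large as possible.

Any $2s$ colors have $4^s$ subsets but at most $2s2^s+1<4^s$ subset sums. They therefore contain two disjoint subsets, not both empty, with equal sums. By maximality, fewer than $2s$ colors of $V'$ lie outside $P\cup Q$. Exchanging $P$ and $Q$ if necessary, we have $|P|>s$.

By (6), there are $b_1,\dots,b_s$ and $a_j\in A_j$ such that, over the integers,

$$\sum_{r=1}^s\gamma_{b_r}(r)+\sum_{j\in U}a_j=v+cN,\qquad 0\le c<d\le2|U| .$$

Now choose from the menus as follows.

- Each $j\in U$ takes $a_j$, $a_j-N$ or $a_j-2N$, so that $cN$ is subtracted in total.
- Each $j\in Q$ takes $3N\lambda(j)$, and each $j\in V\setminus(P\cup Q)$ takes $0$.
- List $P$ as $j_1,j_2,\dots$ in decreasing order of $\lambda$. Color $j_r$ takes $\gamma_{b_r}-3N\lambda(j_r)\mathbf 1$, where $b_r=1$ for $r>s$.

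The vector of $j_r$ has entries in $[-3N\lambda(j_r),\,-3N\lambda(j_r)+N)$. These vectors therefore increase with $r$, and all their entries are below $-2N$. The other choices are constants of size at least $-2N$. So the choices form a chain in which $j_r$ has rank $r$. The terms involving $\lambda$ cancel by (7), and the value of the chain is $v$. ∎

*Proof of Theorem 2.2.* Note that $N^{1/d}\le2n^{1/d}$ and $L\le2\log n$. Lemmas 4.2 and 4.3 give width $O(kn^{1+1/d})$. This proves the theorem when $d=1$ or $n$ is bounded. In the remaining cases, Lemma 4.2 together with Lemma 4.5 or 4.6 also gives width $O((\log n)^{1/d}n^{1+1/d})$. ∎

## 5 Construction with two hidden layers

We build a slice of the form $g(x)=B[AF(x)+b]_+$. Each coordinate of $F$, which we call a *feature*, is a sum of gadgets applied to affine functions of $x$. By Fact A.1, one unbiased layer computes $|t|F(x/t)$, and two more units compute $|t|$. Replacing $b$ by $|t|b$ then realizes (2) as an unbiased network with two hidden layers.

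If $g(x)=y/\|y\|_\infty$, then $\|y\|_\infty\cdot(x,1)$ is a preimage of $y$. So it suffices to use $O(n)$ units, keep all coefficients polynomially bounded, and attain every vector (1) at a point of norm $n^{O(1)}$. In this section, $f$ is the selector of the intervals $[2v,2v+1]$, with ramps of length $1/2$.

### 5.1 Two Gaussian directions per color

In this subsection $n^{1/4}<d<n$, and $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $d$. Put $m=\lfloor d/2\rfloor\ge d/3$.

Give each color two indices $h$, and let the $2n$ vectors $a_h\in\mathbb R^d$ be independent standard Gaussians. With probability $1-o(1)$, all their entries have magnitude at most $\sqrt n$, and so

$$\|a_h\|_2\le n\quad\text{for all }h. \tag{8}$$

A *transversal* $J$ of $T$ contains one index of each color in $T$. There are at most $(2n)^d$ transversals of $d$-sets in all. Let $A_J$ be the matrix with rows $a_h$, $h\in J$, ordered by color. Almost surely, every $A_J$ is invertible. We use repeatedly that a standard Gaussian lies within $\epsilon$ of a given number with probability at most $\epsilon$.

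**Lemma 5.1.** *With probability $1-o(1)$, every $d$-set $T$ has a transversal $J$ with $\|A_J^{-1}\|\le n^{11}$.*

*Proof.* Let $\epsilon=n^{-4}$. For $h\in J$, let $\nu_h$ be a unit normal to the other $d-1$ rows of $A_J$. Let $\bar h$ be the other index with the color of $h$. We need two events.

(a) *Every $a_h$ is at distance more than $\epsilon$ from the span of any $m$ other vectors.* Such a span has codimension at least $d/2$. So this event fails with probability at most $(2n)^{m+1}\epsilon^{d/2}=o(1)$.

(b) *For every transversal $J$, fewer than $m$ indices $h\in J$ have $|\langle a_{\bar h},\nu_h\rangle|\le\epsilon$.* Given $A_J$, the vectors $a_{\bar h}$ are independent Gaussians. So this event fails with probability at most $(2n)^d2^d\epsilon^m\le(4n^{-1/3})^d=o(1)$.

Assume (a), (b) and (8). Choose the transversal $J$ of $T$ that maximizes $|\det A_J|$. Replacing $h$ by $\bar h$ cannot increase this quantity, so $|\langle a_h,\nu_h\rangle|\ge|\langle a_{\bar h},\nu_h\rangle|$. By (b), the set $J_0=\{h\in J:|\langle a_h,\nu_h\rangle|\le\epsilon\}$ has fewer than $m$ elements.

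Write any unit vector as $\sum_{h\in J}c_ha_h$. Taking its inner product with $\nu_h$ gives $|c_h|\le n^4$ for $h\notin J_0$. Therefore

$$\Big\|\sum_{h\in J_0}c_ha_h\Big\|_2\le1+dn^5\le n^6 .$$

By (a), $|c_h|\le n^{10}$ for $h\in J_0$. Hence $\|c\|_2\le n^{11}$. ∎

We use the hyperplanes $\langle a_h,x\rangle=b$ with offsets $b\in\{0,\dots,6\}$. The number of times each offset occurs at a vertex will encode $v$. Let $p=\lceil N^{1/5}\rceil$, and set

$$\omega(0)=\omega(1)=0,\qquad \omega(b)=p^{b-2}\quad(2\le b\le6).$$

For large $n$ we have $5p\le d/2$. Writing $v$ in base $p$, we can therefore fix $b^v\in\{0,\dots,6\}^d$ whose first $m$ entries are zero and which satisfies $\sum_r\omega(b^v_r)=v$.

**Lemma 5.2.** *With probability $1-o(1)$, for every transversal $J$ and every $v$, there is an $i\le m$ such that $x^i=A_J^{-1}(b^v+e_i)$ satisfies*

$$|\langle a_h,x^i\rangle-b|>n^{-7}\qquad\text{for all }h\notin J\text{ and }b\in\{0,\dots,6\}. \tag{9}$$

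*Proof.* Fix $J$ and $v$, and condition on a matrix $A_J$ whose rows have norm at most $n$. Its $i$-th row has inner product 1 with $x^i$, and inner product 0 with $x^{i'}$ for $i'\ne i$. So $x^i$ is at distance at least $1/n$ from the span of the other points $x^{i'}$.

Suppose every $x^i$ violates (9). There are at most $(14n)^m$ ways to name a violating pair $(h_i,b_i)$ for each $i$. Fix one of them. Given the values $\langle a_h,x^{i'}\rangle$ for all $h\notin J$ and $i'<i$, the variable $\langle a_{h_i},x^i\rangle$ is Gaussian with standard deviation at least $1/n$. So the $i$-th violation has conditional probability at most $n^{-6}$.

The failure probability for $(J,v)$ is thus at most $(14n^{-5})^m\le n^{-4d/3}$ for large $n$. Summing over at most $N(2n)^d$ pairs, and adding the probability that (8) fails, gives $o(1)$. ∎

### 5.2 The network

*Proof of Theorem 2.3.* For bounded $n$, use Theorem 2.2 and let the second hidden layer copy the first. Assume from now on that $n$ is large.

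**Case 1: $d\le n^{1/4}$.** Let $K=\lceil\sqrt n\rceil$. Give each color $j$ a set $H(j)\subseteq[K]$ of ten independently chosen uniform buckets. The probability that some $i\le d$ colors have fewer than $i$ buckets in total is at most

$$\sum_{i=1}^dn^iK^i(i/K)^{10i}\le\sum_{i\ge1}n^{-i/2}<1.$$

By Hall's theorem, we can fix $H$ so that any set of at most $d$ colors can be matched to distinct buckets. We also add a bucket $0$, shared by all colors.

Let $\theta$ be the symmetric tent function of height $5n$ supported on $[0,1]$. The features are the coordinates of $f(x_1)$, together with

$$F_0=\sum_{v=0}^{N-1}\theta(x_1-2v),\qquad F_\beta=\sum_{r=2}^d\theta(x_r-\beta)\quad(\beta\in[K]).$$

They use $O(n+dK)=O(n)$ units. Define

$$g(x)=f(x_1)+\sum_{j=1}^n\ \sum_{\beta\in H(j)\cup\{0\}}\psi(F_\beta-4j)\,e_j .$$

This takes at most $46n$ units in the second layer, of which $2n$ pass $f(x_1)$ through.

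Each coordinate $x_r$ contributes to at most one $F_\beta$, so at most $d$ of the $F_\beta$ are nonzero. Each $F_\beta$ activates at most one color, and it activates none if it is zero. Thus $g(x)\in\Sigma_k$.

Given $y$ as in (1), send one color $j\in T$ to bucket $0$, and choose $x_1\in[2v,2v+1]$ with $F_0=4j+y'_j$. Match the other $d-1$ colors to distinct buckets. For each matched pair $(j,\beta)$, use a separate coordinate $x_r\in[\beta,\beta+1]$ to make $F_\beta=4j+y'_j$. Then $g(x)=y$ and $\|x\|_2=O(n)$.

**Case 2: $d>n^{1/4}$.** Fix vectors $a_h$ that satisfy (8) and the conclusions of Lemmas 5.1 and 5.2. Let $\alpha=n^{-21}$ and $u_{h,b}(x)=(\langle a_h,x\rangle-b)/\alpha$. Let $\kappa$ be the trapezoid that equals 1 on $[-2,2]$ and vanishes outside $(-3,3)$. The features are

$$Y_j=\sum_{h\text{ of color }j}\ \sum_{b=0}^6\psi(u_{h,b}),\qquad Z=\sum_{h,b}\kappa(u_{h,b}),\qquad W=\sum_{h,b}\omega(b)\,\kappa(u_{h,b}).$$

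Define

$$g(x)=f(2W)+\sum_{j=1}^n\Big(\big[Y_j-2(Z-d)\big]_+-\big[-Y_j-2(Z-d)\big]_+\Big)e_j .$$

Both layers have $O(n)$ units and polynomially bounded coefficients.

The $j$-th term of the sum vanishes when $Y_j=0$. If more than $d$ of the $Y_j$ are nonzero, then $Z\ge d+1$. Since $|Y_j|\le2$, every term of the sum then vanishes. So the sum is always $d$-sparse, and $g(x)\in\Sigma_k$.

Given $y$ as in (1), take $J$ from Lemma 5.1 and $x^i$ from Lemma 5.2. Let $y'_T\in\mathbb R^d$ be the restriction of $y'$ to $T$, and set

$$x=x^i+\alpha A_J^{-1}y'_T .$$

Moving from $x^i$ to $x$ changes each $\langle a_h,\cdot\rangle$ by at most $\alpha n^{13}=n^{-8}$. By (9), $|u_{h,b}(x)|>3$ for all $h\notin J$ and all $b$.

If $h$ is the $r$-th index of $J$ and has color $j$, then $u_{h,b}(x)=y'_j$ for $b=(b^v+e_i)_r$. For every other offset, $|u_{h,b}(x)|>3$. Hence $Y=y'$, $Z=d$ and $W=v$. So $g(x)=\xi_v+y'=y$, and $\|x\|_2\le n^{13}$. ∎

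## A Homogenization identity

**Fact A.1.** *Let $f$ be a gadget with breakpoints $\beta_1,\dots,\beta_p$ and slope changes $c_1,\dots,c_p$. Then*

$$\sum_{i=1}^pc_i[u-\beta_it]_+=\begin{cases}|t|\,f(u/t)&t\ne0,\\0&t=0.\end{cases}$$

*Proof.* We have $f(u)=\sum_ic_i[u-\beta_i]_+$. Since $f$ vanishes for large $u$, both $\sum_ic_i$ and $\sum_ic_i\beta_i$ are zero. Using $[a]_+=(a+|a|)/2$, the left side of the identity becomes $\frac12\sum_ic_i|u-\beta_it|$. This equals $f(u)$ at $t=1$ and vanishes at $t=0$. Multiplying $(u,t)$ by any real $\rho$ multiplies it by $|\rho|$, which gives the claim. ∎
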